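# Symmetric Generalized Quasi-variational Inclusion Problems with Relations Closed along Slices of Finite Codimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anh and Hung proved that symmetric generalized quasi-variational inclusion problems on compact convex sets are solvable when, among other hypotheses, the two defining relations are jointly closed. We keep their hypotheses of continuous convex constraints, reflexivity and convexity in the test variable, and relax their other convexity hypothesis to star-shapedness. Closedness is then needed only along segments and along affine slices of finite codimension, which may vary from point to point. A constraint qualification is required, and it is vacuous in the setting of the original theorem. Finite codimension is the exact threshold for constant constraints on metrizable sets with more than one point. We also prove a stability theorem and give applications to vector quasi-equilibrium problems and quasi-variational inequalities.

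*2020 Mathematics Subject Classification.* 49J40, 49J53, 47H10.

*Keywords.* Symmetric quasi-variational inclusion, variational relation, finite codimension, existence, stability.

## 1. Introduction

Throughout, $X,Y,Z$ are real Hausdorff locally convex spaces, $A\subset X$ and $B\subset Y$ are nonempty compact convex sets, and $K:A\times B\to2^A$, $T:A\times B\to 2^B$ are constraint maps. A pair $(x,y)$ is *feasible* if $x\in K(x,y)$ and $y\in T(x,y)$.

Let $C\neq Z$ be a closed convex cone in $Z$ with nonempty interior, and let $f,g:A\times B\to Z$. Extending a scalar model of Noor and Oettli [15], Fu [6] studied the following problem.

(SVQEP): Find a feasible $(\bar x,\bar y)$ such that
$$f(u,\bar y)-f(\bar x,\bar y)\notin-\operatorname{int}C\quad\forall u\in K(\bar x,\bar y),$$
$$g(\bar x,v)-g(\bar x,\bar y)\notin-\operatorname{int}C\quad\forall v\in T(\bar x,\bar y).$$

Chen, Huang and Wen [4] treated a strong set-valued version. Anh and Hung [1] then introduced two more general problems, with data $F,P:A\times B\times A\to2^Z$ and $G,Q:B\times A\times B\to2^Z$. In the language of variational relations [13], both have the following form.

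(SQIP): Find a feasible $(\bar x,\bar y)$ such that
$$R_1(\bar x,\bar y,u)\ \text{ holds for all } u\in K(\bar x,\bar y),\qquad R_2(\bar y,\bar x,v)\ \text{ holds for all } v\in T(\bar x,\bar y).$$

In (SQIP$_1$), the relations $R_1$ and $R_2$ mean $F\cap P\ne\emptyset$ and $G\cap Q\neq\emptyset$ at the given triple. In (SQIP$_2$), they mean $F\subset P$ and $G\subset Q$. Our results cover both problems. Every relation occurs in each form: take $P\equiv\{0\}$, and let $F$ be $\{0\}$ where the relation holds and $\{1\}$ elsewhere. We put
$$D_1(x,y)=\{u\in A:R_1(x,y,u)\text{ fails}\},\qquad D_2(y,x)=\{v\in B:R_2(y,x,v)\text{ fails}\}.$$

The main existence result of [1] (Theorems 3.2 and 3.5 there) gives a nonempty closed solution set under these hypotheses:

* (H1) $K$ and $T$ are continuous with nonempty compact convex values.
* (H2) $R_1(x,y,x)$ and $R_2(y,x,y)$ always hold.
* (H3) $D_1$ and $D_2$ have convex values.
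* (H4) The sets $\{x:R_1(x,y,u)\}$ and $\{y:R_2(y,x,v)\}$ are convex.
* (H5) $R_1$ and $R_2$ are closed in their three variables jointly.

We have stated (H3), and the convexity of $A$ and $B$, as they are used in the proof in [1].

Several improvements are known. Under (H5), hypothesis (H4) can be omitted, by the theorem of Shafer and Sonnenschein [17] and its locally convex extensions [11]. Yannelis and Prabhakar [20] need closedness only in $(x,y)$ for each test point, provided the constraints have open lower sections. For systems of variational relations, see [10, 12]. He and Yannelis [8, 9] replace closedness by the *continuous inclusion property*, which postulates local upper semicontinuous convex-valued selections of maps such as $K\cap D_1$. In finite dimensions, convexity is also known to turn separate continuity properties into joint ones; see [16, Theorem 10.7] for functions and [2, 19] for preferences.

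We show that a weak form of (H4) can replace much of (H5), in any dimension. Apart from closedness along segments, we ask only the following of $R_1$, and likewise of $R_2$. If $R_1(x,y,u)$ fails, then it fails at those nearby triples $(x',y',u')$ for which finitely many continuous linear functionals vanish on $x'-x$ and $u'-u$. The functionals, and their number, may depend on $(x,y,u)$.

Theorem 3.2 gives existence under this condition and a constraint qualification involving the admitted functionals. Admitting no functionals recovers the existence theorems of [1]. Our relations need not be closed in $(x,y)$, even for a fixed test point (Example 3.8). Theorem 3.6 shows that slices of infinite codimension relative to $A$ or $B$ never suffice when both sets have more than one point.

The proof constructs the local selections that [8, 9] assume, and then uses a standard gluing argument. The new parts are this construction (Lemma 3.3) and the converse (Theorem 3.6). The use of an intermediate point of a segment goes back to Minty [14].

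Section 2 contains definitions and auxiliary facts. Section 3 treats existence and its sharpness, Section 4 treats stability, and Section 5 gives applications.

## 2. Preliminaries

Upper and lower semicontinuity of set-valued maps have their usual meanings, and a map is continuous if it has both properties. A map into a compact Hausdorff space has closed graph if and only if it is upper semicontinuous with closed values. The relative interior of a finite-dimensional convex set is denoted by ri. The definitions below are given for $A$ and apply equally to $B$.

**Definition 2.1.** Let $\Omega$ be a topological space, $M:\Omega\to2^A$ and $p\in\Omega$. The *lower limit* $\operatorname{Li}_pM$ is the set of $w\in A$ such that each neighborhood of $w$ meets $M(p')$ for all $p'$ in some neighborhood of $p$.

The lower limit is convex if $M$ has convex values. It contains $M(p)$ if $M$ is lower semicontinuous at $p$.

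For a closed linear subspace $L\subset X$, let $q_L:X\to X/L$ be the quotient map, and put $E_L=\operatorname{span}q_L(A-A)$.

**Definition 2.2.** A *slicing* of $X$ is a nonempty family $\mathcal L$ of closed linear subspaces that is stable under finite intersections. We write $A_{\mathcal L}$ for the set $A$ with the topology in which the sets
$$A\cap\big(a+(U\cap L)\big),\qquad U\text{ a neighborhood of }0\text{ in }X,\quad L\in\mathcal L,$$
form a neighborhood base at $a$. The slicing is *of finite type on $A$* if $\dim E_L<\infty$ for every $L\in\mathcal L$.

There are three basic examples.

* If $\mathcal L=\{X\}$, then $A_{\mathcal L}$ has the original topology.
* The family of all closed subspaces of finite codimension is of finite type on every $A$. It makes every finite-dimensional subset of $A$ discrete.
* If $\mathcal L=\{\{0\}\}$, then $A_{\mathcal L}$ is discrete. This slicing is of finite type exactly when $A$ is finite-dimensional.

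**Definition 2.3.** Let $\mathcal L$ be of finite type on $A$, and let $A'\subset A$ be convex. A point $c\in A'$ is an *$\mathcal L$-core point* of $A'$ if $q_L(A'-c)$ is a neighborhood of $0$ in $E_L$ for every $L\in\mathcal L$. The set $A'$ is *$\mathcal L$-qualified* if it has an $\mathcal L$-core point, or if $A$ is finite-dimensional and $A'\cap\operatorname{ri}A\ne\emptyset$.

Core points are a variant of the quasi relative interior points of Borwein and Lewis [3]. Every nonempty convex subset of $A$ is $\{X\}$-qualified.

**Lemma 2.4.** *Let $\mathcal L$ be of finite type on $A$.*

*(a) If $c$ is an $\mathcal L$-core point of $A'$, $w\in A'$ and $0<\eta\le1$, then $(1-\eta)w+\eta c$ is an $\mathcal L$-core point of $A'$.*

*(b) If $A$ is metrizable, then $A$ has an $\mathcal L$-core point.*

*Proof.* (a) The set $A'-((1-\eta)w+\eta c)$ contains $\eta(A'-c)$.

(b) Let $(c_k)_{k\ge1}$ be dense in $A$. Since $A$ is compact and convex, $c=\sum_k2^{-k}c_k$ exists and lies in $A$. Suppose that $q_L(A-c)$ is not a neighborhood of $0$ in $E_L$. Then some nonzero linear functional $h$ on $E_L$ is nonnegative on it. Since $\sum_k2^{-k}h(q_L(c_k-c))=0$, every term vanishes. By density, $h$ vanishes on $q_L(A-c)$. This set spans $E_L$, a contradiction. □

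**Lemma 2.5.** *Let $M:\Omega\to2^A$ have convex values, let $w\in\operatorname{Li}_pM$, and let $L$ be a closed subspace with $\dim E_L<\infty$. Suppose that $q_L(\operatorname{Li}_pM-w)$ is a neighborhood of $0$ in $E_L$. Then for every neighborhood $U$ of $0$ in $X$ there are a neighborhood $O$ of $0$ in $E_L$ and a neighborhood $N$ of $p$ such that*
$$O\subset q_L\big((M(p')-w)\cap U\big)\qquad\forall p'\in N.$$
*In particular, $M(p')$ meets $w+(U\cap L)$ for all $p'\in N$.*

*Proof.* We may take $U$ open and convex. The case $E_L=\{0\}$ is immediate, so let $n=\dim E_L\ge1$. Choose $w_0,\dots,w_n\in\operatorname{Li}_pM$ such that the points $q_L(w_i-w)$ are the vertices of a simplex with $0$ in its interior. After a homothety with center $w$, we have $w_i\in w+U$.

There is a neighborhood $O$ of $0$ contained in every simplex of $E_L$ whose vertices are sufficiently close to these. For $p'$ near $p$, we can choose $w_i'\in M(p')\cap(w+U)$ with $q_L(w_i'-w)$ that close to $q_L(w_i-w)$. The convex hull of the $w_i'$ lies in $M(p')\cap(w+U)$, which proves the claim. □

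**Lemma 2.6.** ([5, 7]) *A set-valued self-map of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point if it has closed graph and nonempty convex values.*

## 3. Existence of Solutions

**Definition 3.1.** Let $S$ be a topological space and $R\subset A\times S\times A$ a relation.

(a) $R$ is *star-shaped* if $R(a,s,b)$ implies $R(z,s,b)$ for every $z\in[a,b]$.

(b) $R$ is *$\mathcal L$-closed* if the following two conditions hold.

* (C1) For all $a,b\in A$, $s\in S$ and every closed segment $I\subset A$, the sets $\{z\in I:R(z,s,b)\}$ and $\{u\in I:R(a,s,u)\}$ are closed.
* (C2) $R$ is closed in $A_{\mathcal L}\times S\times A_{\mathcal L}$.

For $R_1$ we take $S=B$, and for $R_2$ we take $S=A$, each with its original topology.

**Theorem 3.2.** *Let $\mathcal L$ and $\mathcal M$ be slicings of $X$ and $Y$, of finite type on $A$ and $B$ respectively. For* (SQIP$_1$) *or* (SQIP$_2$), *suppose that*

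*(i) $K$ and $T$ are continuous with nonempty compact convex values;*

*(ii) $R_1(x,y,x)$ and $R_2(y,x,y)$ hold for all $(x,y)\in A\times B$;*

*(iii) $D_1$ and $D_2$ have convex, possibly empty, values;*

*(iv) $R_1$ and $R_2$ are star-shaped;*

*(v) $R_1$ is $\mathcal L$-closed and $R_2$ is $\mathcal M$-closed;*

*(vi) at every feasible $(x,y)$, the set $K(x,y)$ is $\mathcal L$-qualified and $T(x,y)$ is $\mathcal M$-qualified.*

*Then the solution set is nonempty and compact.*

The proof rests on the following lemma.

**Lemma 3.3.** *Let $\mathcal L$ be of finite type on $A$, let $S$ be a topological space, and let $K:A\times S\to2^A$ be continuous with nonempty compact convex values. Let $R\subset A\times S\times A$ be star-shaped and $\mathcal L$-closed, and suppose that the sets $D(a,s)=\{u\in A:R(a,s,u)\text{ fails}\}$ are convex.*

*Let $p=(x,s)$ be such that $K(p)$ is $\mathcal L$-qualified and meets $D(p)$. Then there are an open neighborhood $N$ of $p$ and a map $\varphi:N\to2^A$, with nonempty convex values and closed graph in $N\times A$, such that*
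$$\varphi(p')\subset K(p')\cap D(p')\qquad\forall p'\in N.$$

*Proof.* In steps (1)–(3) we assume that some $b\in D(p)$ is a core point of $K(p)$. Given a neighborhood $V$ of $0$, we construct $\varphi$ with the additional property that its values lie in $b+V$.

(1) *A compact convex set of test points at which $R$ fails.* By (C1), there is $t\in(0,1)$ such that $z=(1-t)x+tb$ satisfies $b\in D(z,s)$. By (C2), there are $L_0\in\mathcal L$, a closed convex neighborhood $U_0$ of $0$ and a neighborhood $S_0$ of $s$ such that
$$\Gamma_0:=A\cap(b+(U_0\cap L_0))\subset D(z',s')$$
for all $z'\in A\cap(z+(U_0\cap L_0))$ and $s'\in S_0$.

Choose $w_1,\dots,w_k\in K(p)$ such that the convex hull of the points $q_{L_0}(w_j-b)$ is a neighborhood of $0$ in $E_{L_0}$. By (C1), for a small $\eta\in(0,1)$ all the points $b_j=b+\eta(w_j-b)$ lie in $D(z,s)$. They are core points of $K(p)$ by Lemma 2.4(a).

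Apply (C2) at each triple $(z,s,b_j)$. We obtain $L\in\mathcal L$ with $L\subset L_0$, a closed convex neighborhood $U\subset U_0\cap V$ of $0$, and a neighborhood $S_1\subset S_0$ of $s$, such that
$$\Gamma_j:=A\cap(b_j+(U\cap L))\subset D(z',s')\qquad(1\le j\le k)$$
for all $z'\in A\cap(z+(U\cap L))$ and $s'\in S_1$.

The set $\Gamma=\operatorname{conv}(\Gamma_0\cup\dots\cup\Gamma_k)$ is compact, since each $\Gamma_j$ is compact and convex. As $D$ has convex values,
$$\Gamma\subset D(z',s')\qquad\forall z'\in A\cap(z+(U\cap L)),\ \forall s'\in S_1.\tag{3.1}$$

(2) *The set $\Gamma$ is large enough modulo the smaller subspace $L$.* Put
$$M(p')=K(p')\cap\Gamma,\qquad M_*=\operatorname{Li}_pM.$$
Let $w$ be a core point of $K(p)$, let $L'\in\mathcal L$, and let $U'$ be a neighborhood of $0$. By Lemma 2.5 applied to $K$, the set $K(p')$ meets $w+(U'\cap L')$ for all $p'$ near $p$. Taking $L'=L$ shows that every $b_j$ lies in $M_*$. Taking $L'=L_0$ shows that $M_*$ contains every core point $w$ of $K(p)$ with $w-b\in L_0\cap\operatorname{int}U_0$. In particular, $b\in M_*$.

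We claim that the convex set $\Theta=q_L(M_*-b)$ is a neighborhood of $0$ in $E_L$. Let $\pi:E_L\to E_{L_0}$ be the natural map. Since $b_j\in M_*$ for all $j$, the set $\pi(\Theta)$ is a neighborhood of $0$.

Next let $e\in\ker\pi$. As $b$ is a core point, there are $w\in K(p)$ and $\delta>0$ with $q_L(w-b)=\delta e$. Then $w-b\in L_0$, so $b+\eta'(w-b)\in M_*$ for small $\eta'>0$. Thus $\Theta$ contains a positive multiple of $e$.

Finally let $e\in E_L$ be arbitrary. Choose $\gamma\in\Theta$ and $\delta>0$ with $\pi\gamma=\delta\pi e$, and then $\mu>0$ with $\mu(\delta e-\gamma)\in\Theta$. By convexity,
$$\frac{\mu\delta}{1+\mu}\,e=\frac{\mu}{1+\mu}\,\gamma+\frac1{1+\mu}\,\mu(\delta e-\gamma)\in\Theta.$$
So $\Theta$ is convex and absorbing in a finite-dimensional space, which proves the claim.

Lemma 2.5, now applied to $M$, gives a neighborhood $O$ of $0$ in $E_L$ and an open neighborhood $N$ of $p$ with
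$$O\subset q_L\big((M(p')-b)\cap U\big)\qquad\forall p'\in N.\tag{3.2}$$

(3) *The selection.* Shrink $N$ so that every $p'=(x',s')\in N$ satisfies
$$s'\in S_1,\qquad x'-x\in U,\qquad -\tfrac{1-t}{t}\,q_L(x'-x)\in O.$$
Define
$$\varphi(p')=\{u\in K(p')\cap\Gamma\cap(b+U):(1-t)(x'-x)+t(u-b)\in L\}.$$
This map has closed graph and convex values. Its values are nonempty by (3.2).

Let $u\in\varphi(p')$ and put $z'=(1-t)x'+tu$. Then
$$z'-z=(1-t)(x'-x)+t(u-b)\in U\cap L.$$
By (3.1), $R(z',s',u)$ fails. Since $z'\in[x',u]$ and $R$ is star-shaped, $R(x',s',u)$ also fails. Hence $\varphi(p')\subset K(p')\cap D(p')\cap(b+V)$.

(4) *Use of the qualification.* Take $b_0\in K(p)\cap D(p)$. Suppose first that $K(p)$ has a core point $c$. For small $\eta>0$, the point $b=(1-\eta)b_0+\eta c$ is a core point of $K(p)$ and lies in $D(p)$, by Lemma 2.4(a) and (C1). Steps (1)–(3) then apply.

Otherwise $A$ is finite-dimensional and there is $c\in K(p)\cap\operatorname{ri}A$. The same formula gives $b\in K(p)\cap D(p)\cap\operatorname{ri}A$. Every point of $\operatorname{ri}A$ is a core point of $A$. Steps (1)–(3), applied to the constant constraint $A$ and to arbitrary $V$, therefore give
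$$D(p)\cap\operatorname{ri}A\subset\operatorname{Li}_pD.$$
By (C1) and convexity, the left side is a neighborhood of $b$ in the affine hull of $A$. Lemma 2.5 with $M=D$ and $L=\{0\}$ yields a compact convex neighborhood $A'$ of $b$ in $A$ such that $A'\subset D(p')$ for all $p'$ near $p$. Put $\varphi(p')=K(p')\cap A'$. This set is nonempty near $p$ because $K$ is lower semicontinuous. □

*Proof of Theorem 3.2.* The set $\mathcal F$ of feasible pairs is compact by (i).

(1) *The solution set is closed.* Let $p=(x,y)\in\mathcal F$ not be a solution. Then $K(p)$ meets $D_1(x,y)$, or $T(p)$ meets $D_2(y,x)$. Lemma 3.3 gives a selection of the corresponding intersection on a neighborhood of $p$, and this neighborhood contains no solution. So the solution set is closed in $\mathcal F$.

(2) *The solution set is nonempty.* Suppose that it is empty. By step (1), compactness and Urysohn's lemma, there are finitely many local selections $\varphi_j$, defined on open sets $N_j$, and continuous functions $\beta_j:A\times B\to[0,1]$, such that
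$$\{\beta_j>0\}\subset N_j,\qquad \mathcal F\subset\bigcup_j\{\beta_j>0\}.$$
Let $J_1$ index the selections of $K\cap D_1$, and $J_2$ those of $T\cap D_2$. Put $W_i=\{\sum_{j\in J_i}\beta_j>0\}$. Define $\widetilde K=K$ outside $W_1$, and
$$\widetilde K(p)=\sum_{j\in J_1,\ \beta_j(p)>0}\frac{\beta_j(p)}{\sum_{l\in J_1}\beta_l(p)}\,\varphi_j(p)\qquad(p\in W_1).$$
The values of $\widetilde K$ are nonempty and convex. We have $\widetilde K\subset K$ everywhere, and $\widetilde K\subset D_1$ on $W_1$ by (iii).

The graph of $\widetilde K$ is closed. Indeed, let $p_\alpha\to p$ and $u_\alpha\to u$ with $u_\alpha\in\widetilde K(p_\alpha)$. If $p\notin W_1$, then $u\in K(p)=\widetilde K(p)$. If $p\in W_1$, pass to a subnet along which the finitely many points of $A$ in the convex combination for $u_\alpha$ converge. Terms with $\beta_j(p)=0$ vanish in the limit, and the other points converge to elements of $\varphi_j(p)$. Again $u\in\widetilde K(p)$.

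Define $\widetilde T$ in the same way. By Lemma 2.6, $\widetilde K\times\widetilde T$ has a fixed point $(\bar x,\bar y)$. It is feasible, so it lies in $W_1\cup W_2$. Hence $\bar x\in D_1(\bar x,\bar y)$ or $\bar y\in D_2(\bar y,\bar x)$, contrary to (ii). □

**Remark 3.4.** Take $\mathcal L=\{X\}$ and $\mathcal M=\{Y\}$. Then (v) is (H5), and (vi) is automatic. Moreover, (H2) and (H4) imply (iv). Thus Theorem 3.2 contains Theorems 3.2 and 3.5 of [1].

At the other extreme, let $A,B$ be metrizable, $K\equiv A$ and $T\equiv B$. By Lemma 2.4(b), condition (vi) then holds even when $\mathcal L$ and $\mathcal M$ consist of all closed subspaces of finite codimension.

The next construction will show that finite type is necessary. We write $|\cdot|$ for the norm of $\ell_2$.

**Lemma 3.5.** *Let $H\subset\ell_2$ be norm compact, convex and infinite-dimensional. There are a continuous affine function $\ell:H\to[0,1]$, a number $\varepsilon>0$ and a relation $\rho\subset H\times[0,1]\times H$ such that:*

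*(a) $\rho(a,\tau,a)$ always holds, and the sets $\{a:\rho(a,\tau,b)\}$ and $\{b:\rho(a,\tau,b)\text{ fails}\}$ are convex;*

*(b) $\rho$ is closed in $(a,b)$ for fixed $\tau$, and closed in $\tau$ for fixed $(a,b)$;*

*(c) if $\rho(a,\tau,b)$ holds for all $b\in H$, then $\ell(a)=\frac14$ when $\tau>0$, and $\ell(a)\ge\frac14+\varepsilon$ when $\tau=0$.*

*Proof.* Choose a continuous affine function $\ell$ on $\ell_2$ with $\ell(H)=[0,1]$. Let $\ell_0$ be its linear part, and put $H_1=\{a\in H:\ell(a)=\frac14\}$. Let $\|\cdot\|$ be the norm on $E=\operatorname{span}(H-H)$ whose closed unit ball is $H-H$. Since $H-H$ is $|\cdot|$-compact, this norm is lower semicontinuous with respect to $|\cdot|$.

(1) *$H_1$ is not $\|\cdot\|$-compact.* Let $a,a'\in H$ with $\ell(a)=\ell(a')$. Choose $o\in H$ with $\ell(o)=(1-\ell(a))/3$. Then $(a+3o)/4$ and $(a'+3o)/4$ lie in $H_1$. So $H_1-H_1$ contains the ball of radius $\frac14$ of the infinite-dimensional normed space $E\cap\ker\ell_0$. That ball is not totally bounded.

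(2) *A path in $H_1$.* By (1), the identity from $(H_1,|\cdot|)$ to $(H_1,\|\cdot\|)$ is discontinuous. Hence there are $a_0\in H_1$, $\delta\in(0,1]$ and $v_n\in H_1-a_0$ with $|v_n|\to0$ and $\|v_n\|\ge\delta$. Put $\theta=\delta/4$. For each $n$ and all sufficiently large $m$,
$$\|(1-\lambda)v_n+\lambda v_m\|>\theta\qquad\forall\lambda\in[0,1].\tag{3.3}$$
Otherwise (3.3) fails along some $m_k\to\infty$ and $\lambda_k\to\lambda$. Lower semicontinuity gives $(1-\lambda)\delta\le(1-\lambda)\|v_n\|\le\theta$. The triangle inequality gives $\lambda\delta\le\theta+(1-\lambda)\|v_n\|\le2\theta$. Adding these yields $\delta\le3\theta$, which is false.

Pass to a subsequence for which (3.3) holds with $m=n+1$. Set $a_{1/n}=a_0+v_n$, and interpolate affinely on each interval $[\frac1{n+1},\frac1n]$. This gives a $|\cdot|$-continuous path $\tau\mapsto a_\tau$ from $[0,1]$ to $H_1$ with
$$\|a_\tau-a_0\|>\theta\qquad(0<\tau\le1).\tag{3.4}$$

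(3) *Cones over the path.* Put $\varepsilon=\theta/8$, so that $\frac14+\varepsilon<\frac12$. Define the compact convex sets
$$H_2=\{b\in H:\ell(b)\ge\tfrac12\},\qquad C_\tau=\operatorname{conv}(\{a_\tau\}\cup H_2),\qquad C_*=\{z\in C_0:\ell(z)\le\tfrac14+\varepsilon\}.$$
Every $z\in C_\tau$ has the form $a_\tau+t(b-a_\tau)$ with $b\in H_2$ and $t\in[0,1]$. If $\ell(z)\le\frac14+\varepsilon$, then $t\le4\varepsilon$, and so $\|z-a_\tau\|\le\theta/2$. By (3.4), $C_*$ and $C_\tau$ are disjoint for $\tau>0$.

From now on, distances refer to $|\cdot|$. The Hausdorff distance between $C_\tau$ and $C_{\tau'}$ is at most $|a_\tau-a_{\tau'}|$. Therefore
$$d(\tau)=\min\{|z-z'|:z\in C_*,\ z'\in C_\tau\}$$
is positive and continuous on $(0,1]$. Also $d(\tau)\le|a_\tau-a_0|\to0$ as $\tau\to0$.

(4) *The relation.* Put $\Delta=1+\operatorname{diam}H$ and
$$h_\tau(z)=|z-a_\tau|+\Delta\,\frac{\operatorname{dist}(z,C_\tau)}{d(\tau)}\qquad(0<\tau\le1).$$
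This function is convex in $z$ and jointly continuous on $H\times(0,1]$. Its only minimizer is $a_\tau$. Define
$$\rho(a,\tau,b)\iff\begin{cases}h_\tau(a)\le h_\tau(b),&\tau>0,\\ \ell(a)\ge\frac14+\varepsilon\ \text{ or }\ \ell(b)\le\frac12,&\tau=0.\end{cases}$$
All assertions follow directly from this definition, except closedness in $\tau$ at $0$.

Suppose that $\rho(a,0,b)$ fails. Then $b\in H_2$, so $h_\tau(b)<\Delta$ for every $\tau>0$. If $a\in C_0$, then $a\in C_*$, and so $\operatorname{dist}(a,C_\tau)\ge d(\tau)$. If $a\notin C_0$, the same inequality holds for small $\tau$, because $\operatorname{dist}(a,C_\tau)\to\operatorname{dist}(a,C_0)>0$. In both cases $h_\tau(a)\ge\Delta$ for small $\tau>0$, so $\rho(a,\tau,b)$ fails. □

**Theorem 3.6.** *Let $A$ and $B$ be metrizable, each with more than one point. For arbitrary slicings $\mathcal L$ of $X$ and $\mathcal M$ of $Y$, the following are equivalent.*

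*(a) $\mathcal L$ is of finite type on $A$, and $\mathcal M$ is of finite type on $B$.*

*(b) Every problem with $K\equiv A$, $T\equiv B$ that satisfies (ii)–(v) of Theorem 3.2 has a solution.*

*(c) Every problem as in (b) that also satisfies (H4) has a solution.*

*The implication (c)⇒(a) holds without metrizability.*

*Proof.* Theorem 3.2 and Lemma 2.4(b) give (a)⇒(b), and (b)⇒(c) is trivial.

Suppose that (a) fails. By symmetry, assume that $\dim E_L=\infty$ for some $L\in\mathcal L$. By the Hahn–Banach theorem, there are $e_1,e_2,\dots\in X^*$ that vanish on $L$ and are linearly independent on $\operatorname{span}(A-A)$. Scale them so that $\sup_A|e_k|\le2^{-k}$. Then $Jx=(e_k(x))_k$ is a continuous affine map of $A$ onto an infinite-dimensional compact convex set $H\subset\ell_2$.

Take $\ell,\varepsilon,\rho$ from Lemma 3.5, and a continuous affine surjection $\sigma:B\to[0,1]$. Define
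$$R_1(x,y,u)\iff\rho(Jx,\sigma(y),Ju),$$
$$R_2(y,x,v)\iff\big(\ell(Jx)-\tfrac14-\tfrac\varepsilon2\big)\big(\sigma(y)-\sigma(v)\big)\ge0.$$
These relations satisfy (ii), (iii) and (H4), and hence (iv). The relation $R_2$ is jointly closed. The relation $R_1$ is closed in each variable separately, which gives (C1). It also satisfies (C2), because it is closed in $y$ and $J$ is locally constant on $A_{\mathcal L}$.

Suppose that $(x,y)$ is a solution. If $\sigma(y)=0$, then $\ell(Jx)\ge\frac14+\varepsilon$, and $R_2$ forces $\sigma(y)=1$. If $\sigma(y)>0$, then $\ell(Jx)=\frac14$, and $R_2$ forces $\sigma(y)=0$. Both cases are impossible, so (c) fails. □

**Corollary 3.7.** *Consider problems that satisfy (i)–(iv) of Theorem 3.2 and whose relations are closed in each of their three variables separately.*

*(a) Let $A$ and $B$ be finite-dimensional. If the values of $K$ and $T$ at feasible pairs meet $\operatorname{ri}A$ and $\operatorname{ri}B$ respectively, then the solution set is nonempty and compact.*

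*(b) If one of $A,B$ is infinite-dimensional and the other has more than one point, then some such problem has no solution, even with constant constraints and (H4).*

*Proof.* Take the slicings $\{\{0\}\}$ in Theorem 3.2 and in the preceding construction. □

The following example satisfies the hypotheses of Theorem 3.2, although $D_1$ has neither an open graph nor open lower sections.

**Example 3.8.** Let $X=L^2[0,1]$ with the weak topology, let $A$ be its closed unit ball, and let $B=[0,\frac12]$. Take $K\equiv A$ and $T\equiv B$, and let $R_2$ always hold. Write $\mathbf 1$ for the constant function, and put
$$m(x)=\int_0^1x,\qquad m'(x)=\int_{1/2}^1x,\qquad e(y)=y^{-1/2}\mathbf 1_{[0,y]}\quad(y>0).$$
Let $R_1(x,y,u)$ hold in exactly the following cases:

* $m(x)\ge m(u)$;
* $y>0$ and $u=e(y)$;
* $y>0$, $u=\mathbf 1$, and $x=(1-t)e(y)+t\mathbf 1$ for some $t\in[0,1)$.

The set $D_1(x,y)$ is $\{u\in A:m(u)>m(x)\}$ with at most two extreme points of $A$ removed, so it is convex. Conditions (ii), (H4) and (C1) are immediate.

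Take $\mathcal L=\{\ker m\cap\ker m'\}$ and $\mathcal M=\{\mathbb R\}$, and fix the values of $m,m'$ at $x$ and at $u$. The first case then holds always or never. The second determines $(y,u)$, since $m(e(y))=\sqrt y$. The third determines $(x,y,u)$, since $m'(x)=t/2$ and $m(x)=(1-t)\sqrt y+t$. This gives (C2). As $0$ is a core point of $A$, Theorem 3.2 applies.

However, $e(y)\to0$ weakly as $y\to0$. The relation $R_1(e(y),y,\mathbf 1)$ holds for $y>0$, while $R_1(0,0,\mathbf 1)$ fails. So $R_1(\cdot,\cdot,\mathbf 1)$ is not closed.

The next two examples show that neither (iv) nor (vi) can be omitted. Both use the slicings $\{\{0\}\}$.

**Example 3.9.** Let $A=B=[0,1]$ and $K=T\equiv[0,1]$. Put $\psi(x,y)=\frac{2xy}{x^2+y^2}-\frac12$, with $\psi(0,0)=-\frac12$. Let $R_1(x,y,u)$ mean $\psi(x,y)(u-x)\ge0$, and let $R_2(y,x,v)$ mean $|y-x|\le|v-x|$. Since $\psi$ is separately continuous, all hypotheses except (iv) hold.

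A solution must have $y=x$. But $R_1(x,x,0)$ fails for $x>0$, and $R_1(0,0,1)$ fails. So there is no solution.

**Example 3.10.** Let $A$ be the product of the closed unit disc and $[0,1]$, with points $x=(\xi,t)$, and let $B=[0,1]$. Put $e(y)=(\cos y,\sin y)$, $K(x,y)=\{e(y)\}\times[0,1]$ and $T\equiv B$. Define
$$h(x,0)=-t,\qquad h(x,y)=-t+2\max\Big\{0,\ t-\frac{1-\langle\xi,e(y)\rangle}{y^3}\Big\}\quad(y>0).$$
The function $h$ is convex in $x$. It is separately continuous, since for each fixed $\xi$ the fraction tends to $+\infty$ as $y\to0$. Let $R_1(x,y,u)$ mean $h(x,y)\le h(u,y)$, and let $R_2(y,x,v)$ mean $|y-t|\le|v-t|$. All hypotheses except (vi) hold.

A solution must have $y=t$. But $R_1$ forces $t=0$ if $y>0$, and $t=1$ if $y=0$. So there is no solution.

## 4. Stability

Let $K,T,R_1,R_2$ now depend on a parameter $\lambda$ in a topological space $\Lambda$. We write $\Sigma(\lambda)$ for the solution set.

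**Theorem 4.1.** *Suppose that the hypotheses of Theorem 3.2 hold for every $\lambda$, with fixed slicings $\mathcal L,\mathcal M$, and that*

*(i) $K$ and $T$ are continuous on $A\times B\times\Lambda$;*

*(ii) $R_1$ is closed in $A_{\mathcal L}\times(B\times\Lambda)\times A_{\mathcal L}$, and $R_2$ is closed in $B_{\mathcal M}\times(A\times\Lambda)\times B_{\mathcal M}$.*

*Then $\Sigma:\Lambda\to2^{A\times B}$ is upper semicontinuous with nonempty compact values.*

*Proof.* The values are nonempty by Theorem 3.2. Since $A\times B$ is compact, it suffices to show that the graph of $\Sigma$ is closed. By (i), the feasible triples $(x,y,\lambda)$ form a closed set. At a feasible triple outside the graph, one of $K\cap D_1$ and $T\cap D_2$ is nonempty. Apply Lemma 3.3 with $S=B\times\Lambda$ or $S=A\times\Lambda$. The same intersection is then nonempty on a neighborhood of the triple, and this neighborhood misses the graph. □

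In finite dimensions, no uniformity in the first and third variables is needed.

**Corollary 4.2.** *Let $(K^n,T^n,R_1^n,R_2^n)$, $n\in\mathbb N\cup\{\infty\}$, be problems satisfying the hypotheses of Corollary 3.7(a). Suppose that $K^n\to K^\infty$ and $T^n\to T^\infty$ uniformly in the Hausdorff metric. Suppose also that, for all fixed $x,u\in A$ and every sequence $y_n\to y$,*
$$R_1^n(x,y_n,u)\text{ for infinitely many }n\ \Longrightarrow\ R_1^\infty(x,y,u),$$
*and that the corresponding condition holds for $R_2^n$. Then every neighborhood of $\Sigma(\infty)$ contains $\Sigma(n)$ for all large $n$.*

*Proof.* Apply Theorem 4.1 with the slicings $\{\{0\}\}$, taking for $\Lambda$ the one-point compactification of $\mathbb N$. □

Uniform convergence of $F,G,P,Q$ cannot replace condition (ii) of Theorem 4.1.

**Example 4.3.** Let $A=B=[0,1]$, $K=T=P\equiv[0,1]$ and $G=Q\equiv\{0\}$. Put $\chi(0)=1$ and $\chi(y)=y$ for $y>0$. Let $\chi_n$ agree with $\chi$, except that $\chi_n(1/n)=0$. Then $F_n(x,y,u)=\{\chi_n(y)(x-u)\}$ converges uniformly to $F(x,y,u)=\{\chi(y)(x-u)\}$.

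The associated relations are "$x\ge u$ or $y=1/n$" and "$x\ge u$", so (H1)–(H5) hold throughout. The point $(0,1/n)$ solves the $n$th problem, whereas the limit problem has solution set $\{1\}\times[0,1]$. Upper semicontinuity therefore fails. In particular, Theorems 4.4 and 4.5 of [1] need an additional hypothesis.

## 5. Applications

### 5.1. Existence of solutions

Following Tanaka [18], a map $h:A\to Z$ is *naturally $C$-quasiconvex* if $h(z)\in[h(a),h(b)]-C$ whenever $z\in[a,b]$. Both $C$-convex and properly $C$-quasiconvex maps have this property.

**Theorem 5.1.** *Let $\mathcal L,\mathcal M$ be of finite type on $A,B$, and let $K,T$ satisfy (i) and (vi) of Theorem 3.2. Suppose that*

*(a) all the maps $f(\cdot,y)$ and $g(x,\cdot)$ are naturally $C$-quasiconvex and continuous on segments;*

*(b) $f$ is continuous on $A_{\mathcal L}\times B$, and $g$ is continuous on $A\times B_{\mathcal M}$.*

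*Then the solution set of* (SVQEP) *is nonempty and compact.*

*Proof.* Let $R_1(x,y,u)$ mean $f(x,y)-f(u,y)\notin\operatorname{int}C$, and define $R_2$ similarly. Condition (ii) of Theorem 3.2 holds because $0\notin\operatorname{int}C$. Condition (iii) follows from (a) and the inclusion $\operatorname{int}C+C\subset\operatorname{int}C$. The continuity assumptions give (v).

To check (iv), let $z\in[x,u]$ and suppose that $f(z,y)-f(u,y)\in\operatorname{int}C$. By (a), there is $\mu\in[0,1]$ with
$$\mu\big(f(x,y)-f(u,y)\big)\in f(z,y)-f(u,y)+C\subset\operatorname{int}C.$$
Hence $\mu>0$, and $R_1(x,y,u)$ fails. The same argument applies to $R_2$, so Theorem 3.2 applies. □

**Remark 5.2.** Let $A=[0,1]^{\mathbb N}\subset\mathbb R^{\mathbb N}$, and let $\mathcal L$ consist of the subspaces $\{x:x_1=\dots=x_k=0\}$, $k\ge1$. The requirement on $f$ in (b) then holds for every uniformly convergent series $f(x,y)=\sum_kf_k(x_1,\dots,x_k,y)$ whose terms are continuous in $y$.

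The next application involves relations that need not come from objective functions. A map $\Phi:A\to\mathbb R^m$, with $A\subset\mathbb R^m$, is *pseudomonotone* if $\langle\Phi(a),b-a\rangle\ge0$ implies $\langle\Phi(b),b-a\rangle\ge0$.

**Theorem 5.3.** *Let $A\subset\mathbb R^m$ and $B\subset\mathbb R^n$. Let $K,T$ satisfy (H1), and let their values at feasible pairs meet $\operatorname{ri}A$ and $\operatorname{ri}B$ respectively. Let $\Phi:A\times B\to\mathbb R^m$ be continuous in $y$, and pseudomonotone and continuous on segments in $x$. Let $\Psi:A\times B\to\mathbb R^n$ have the same properties with $x$ and $y$ exchanged. Then there is a feasible $(\bar x,\bar y)$ with*
$$\langle\Phi(\bar x,\bar y),u-\bar x\rangle\ge0\quad\forall u\in K(\bar x,\bar y),\qquad\langle\Psi(\bar x,\bar y),v-\bar y\rangle\ge0\quad\forall v\in T(\bar x,\bar y).$$

*Proof.* Apply Theorem 3.2 to these two relations, with the slicings $\{\{0\}\}$. Only star-shapedness needs checking. Let $\langle\Phi(x,y),u-x\rangle\ge0$, and let $z=x+t(u-x)$ with $0<t\le1$. Pseudomonotonicity gives $\langle\Phi(z,y),z-x\rangle\ge0$. Since $u-z=\frac{1-t}{t}(z-x)$, we get $\langle\Phi(z,y),u-z\rangle\ge0$. The argument for $\Psi$ is the same. □

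### 5.2. Stability of solutions

**Theorem 5.4.** *Let the data of* (SVQEP) *depend on $\lambda\in\Lambda$ and satisfy the hypotheses of Theorem 5.1 for every $\lambda$, with $C,\mathcal L,\mathcal M$ fixed. Suppose that $K,T$ are continuous on $A\times B\times\Lambda$, that $f$ is continuous on $A_{\mathcal L}\times B\times\Lambda$, and that $g$ is continuous on $A\times B_{\mathcal M}\times\Lambda$. Then the solution map is upper semicontinuous with nonempty compact values.*

*Proof.* Since $Z\setminus\operatorname{int}C$ is closed, the relations in the proof of Theorem 5.1 satisfy condition (ii) of Theorem 4.1. That theorem gives the conclusion. □
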